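# RECURSIVE CONTROL OF COMMUNICATING MARKOV CHAINS AT A POLYLOGARITHMIC PRICE IN REGRET

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study average cost control of a finite communicating Markov chain with a compact control space. Its transition law is a Lipschitz function of an unknown parameter in a compact subset of $\mathbb R^m$. Any control strategy can be replaced by a recursive scheme that carries $O(m\ln n)$ bits at time $n$, consults tables prepared off line, and has no larger regret at any parameter value, up to polylogarithmic factors and terms. This order of memory cannot be reduced in general. Almost sure optimality is obtained without identifiability or Lyapunov conditions.

**1. Introduction.** The classical adaptive controllers for Markov chains, such as those of Mandl [12] and of Kumar and Becker [9], maximize a criterion built from the whole observed history. Borkar [2] gave a recursive alternative, which keeps only a parameter estimate and a vector of relative values. His main result (Theorem 4.2 of [2]) is that this scheme is a.s. $\varepsilon$-optimal. It assumes irreducibility under every stationary strategy, a common Lyapunov function for the likelihood gradient flows, and a compatible penalty function. It gives no rate of convergence.

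Later work measures a controller by its regret, the excess of its expected $n$-step cost over $n$ times the optimal average cost. See [6] for logarithmic regret, [8], [17] for finitely many controls, and [4] for general model classes. With a fixed finite control set, memory is not an obstacle, because the transition counts are sufficient and occupy $O(\ln n)$ bits. With a compact control space, as in [2], no such summary is available. Small memory is known to suffice, up to logarithmic factors in the regret, for multi-armed bandits [10] and for the minimax problem in Lipschitz bandits [11]. These results concern particular model classes with no state dynamics.

We show that recursion costs at most a polylogarithmic factor *for every Lipschitz model family, against every strategy, and at all communicating parameter values at once*. Given a strategy $\sigma$, with no restriction on its memory, we construct a recursive scheme $\sigma^*$ that carries at most $23m\log_2n+C$ bits at time $n$ and satisfies

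$$R_n(\sigma^*,\theta)\le C(\ln n)^7\big(R_n(\sigma,\theta)^++K(\theta)\ln n\big)$$

for all $n\ge2$ and all communicating $\theta$. Here $R_n$ is the regret and $K(\theta)$ is a mean hitting time. The constant $C$ depends neither on $\sigma$ nor on the control space. Thus every attainable regret exponent is attained recursively, and logarithmic regret becomes at worst polylogarithmic. We also obtain the conclusion of [2] with $\varepsilon=0$, without its assumptions (A1)–(A3), and with communication in place of irreducibility.

Our scheme differs from that of [2] in one costly respect. Its on-line steps are elementary, but it uses tables computed in advance from the model family and $\sigma$. The memory bound counts what is carried from one step to the next, and does not count these tables. If only a.s. optimality is wanted, the tables can be avoided.

The scheme rehearses $\sigma$ on a median model and checks the rehearsal against the real chain. A failed check halves the set of candidate parameters. The closest precedent is the simulation of statistical query algorithms in small memory by Steinhardt, Valiant and Wager [16], which remembers only the queries that halve the candidate set; see also the median mechanism [15]. Checks of random accuracy are borrowed from precision sampling [1]. The change of measure is the usual one for Rényi divergences [13], the balance condition in Section 3 is a form of cut balance [7], and the reduction to few random seeds follows the idea of [14].

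Three further problems have to be solved here. The rehearsal must reproduce even the small probabilities of the true law. The real chain must be steered back for repeated checks at a cost chargeable to $\sigma$. Finally, a list of the failed checks would take order $m\ln^2n$ bits, which is too many.

Section 2 fixes the notation and defines a randomized form of the scheme. Section 3 bounds its regret. Section 4 reduces its memory and proves the main results, including a lower bound on memory. An appendix supplies two facts of a standard kind.

**2. Preliminaries.** The chain $\{X_n\}$ takes values in $S=\{1,\dots,d\}$, $d\ge2$, and the controls $\{U_n\}$ in a compact metric space $D$. The transition probabilities $p(i,j,u,\theta)$ are continuous in $u$, and $\theta$ ranges over a compact set $A\subset\mathbb R^m$. The cost $k\in C(S\times D)$ is normalized so that $0\le k\le1$. We assume:

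(H) There is a $\Lambda\ge1$ such that, for all $i,u,\theta,\theta'$,

$$\sum_j|p(i,j,u,\theta)-p(i,j,u,\theta')|\le\Lambda\|\theta-\theta'\|.$$

The letter $C$ denotes constants depending only on $d,m,\Lambda$ and the diameter of $A$.

Fix a probability measure $\psi$ with support $D$. To *use $\psi$* means to apply independent controls with law $\psi$. Let $K(\theta)\ge1$ be the largest mean time to pass from one state to another when $\psi$ is used, and put

$$A_0=\{\theta\in A: K(\theta)<\infty\}.$$

By continuity in $u$, this is the set of *communicating* parameters, those for which every state can be reached from every other by some choice of controls. We suppose $A_0\ne\emptyset$. The hypotheses of [2] imply both (H) and $A_0=A$.

A *control strategy* (CS) specifies the conditional law of $U_n$ given $X_0,U_0,\dots,X_n$. A *recursive scheme* has a memory $Z_n$ with values in a finite set $\mathcal Z_n$, with $Z_0$ fixed. It draws $(U_n,Z_{n+1})$ from a law depending only on $(n,X_n,Z_n)$. We say that it carries $\log_2|\mathcal Z_n|$ bits at time $n$. Conditioning on the history turns such a scheme into a CS.

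For $\theta\in A_0$, Theorem A.1 gives $\beta(\theta)\in[0,1]$ and $V_\theta:S\to[0,K(\theta)]$ such that

$$\Delta_\theta(i,u):=k(i,u)+\sum_jp(i,j,u,\theta)V_\theta(j)-V_\theta(i)-\beta(\theta)$$

satisfies $\min_u\Delta_\theta(i,u)=0$ for every $i$. We call $\Delta_\theta$ the *loss*; it lies in $[0,2K(\theta)]$. Under any CS,

$$\sum_{t<n}k(X_t,U_t)-n\beta(\theta)=\sum_{t<n}\Delta_\theta(X_t,U_t)+V_\theta(X_0)-V_\theta(X_n)+Y_n,\tag{2.1}$$

where $\{Y_n\}$ is a zero mean martingale with bounded increments. Hence $\beta(\theta)$ is the optimal average cost, also in the a.s. sense.

For a CS $\sigma$ and $X_0=i$, define the *regret* and the *expected loss* by

$$R_n(\sigma,\theta,i)=E^\sigma_\theta\sum_{t<n}k(X_t,U_t)-n\beta(\theta),\qquad G_n(\sigma,\theta,i)=E^\sigma_\theta\sum_{t<n}\Delta_\theta(X_t,U_t).$$

We omit $i$ when $i=1$. The expected loss is nondecreasing in $n$, and

$$|R_n(\sigma,\theta,i)-G_n(\sigma,\theta,i)|\le K(\theta).\tag{2.2}$$

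By optional stopping in (2.1), using $\psi$ until a given state is reached incurs an expected loss of at most $2K(\theta)$.

We now describe the scheme for a fixed horizon $n\ge4$ and a given CS $\sigma$. Put

$$\lambda=\ln n,\qquad \kappa=\frac1{24\lambda\sqrt d},\qquad L=6(d+1)(\lambda+d).$$

Partition $A_0$ into $N\le Cn^{2m}$ nonempty cells of diameter at most $1/(\Lambda n^2)$. In each cell choose a point at which $K$ is at most twice its infimum over the cell. Let $\Theta$ be the set of these $N$ points.

For nonempty $B\subset\Theta$, let $q_B(i,j,u)$ be the $\lceil|B|/2\rceil$th smallest of the numbers $p(i,j,u,\theta)$, $\theta\in B$. Let $\widehat p_B(i,\cdot,u)$ be $q_B(i,\cdot,u)$ normalized to a probability vector. If $q_B(i,\cdot,u)=0$, take the uniform vector.

The *script* of $B$ consists of

- a path $x_0=1,u_0,x_1,\dots,u_{n-1},x_n$, simulated by running $\sigma$ with the transition law $\widehat p_B$;
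- independent uniform variables $\omega_{tj}\in(0,1)$, $t<n$, $j\in S$, independent of the path.

All scripts are drawn in advance, independently for different $B$. We call $t$ a *line* of the script, and write $q_t(j)=q_B(x_t,j,u_t)$, $\widehat p_t(j)=\widehat p_B(x_t,j,u_t)$ and

$$w_{tj}=\min\{\omega_{tj}/d,\ \widehat p_t(x_{t+1})\},\qquad r_{tj}=\kappa\sqrt{w_{tj}},\qquad M_{tj}=\lceil3\lambda/r_{tj}^2\rceil.$$

A *trial* of line $t$ starts with the real chain at $x_t$. It applies $u_t$ and notes the next state, called the *outcome*. It then returns the chain to $x_t$ by the following rule, where $\nu_t(y)=\#\{s\le t:x_s=y\}$. At a state $y\neq x_t$, each index $s\le t$ with $x_s=y$ is chosen with probability $1/(\nu_t(y)+L)$, and $u_s$ is applied. With the remaining probability $L/(\nu_t(y)+L)$ the rule *switches*, and $\psi$ is used until $x_t$ is reached.

The scheme proceeds in *rounds*, starting with $B=\Theta$. A round first uses $\psi$ to reach state 1. It then treats the lines $t=0,\dots,n-1$ of the script of $B$ as follows.

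(a) If $\min_jw_{tj}<n^{-3}$, *give up*, that is, use $\psi$ from now on.

(b) For $j=1,\dots,d$ in turn, perform the *test* $(t,j)$. Make $M_{tj}$ trials, and let $\bar p$ be the relative frequency of the outcome $j$. An *alarm* occurs if
$$\big|\sqrt{\bar p}-\sqrt{q_t(j)}\big|>2r_{tj}.$$
In that case keep only those $\theta\in B$ for which $p(x_t,j,u_t,\theta)$ lies strictly on the same side of $q_t(j)$ as $\bar p$. Start a new round with this set, or give up if it is empty.

(c) If there was no alarm, make trials until the outcome is $x_{t+1}$, and omit the last return.

The scheme is cut off after $n$ real transitions, and no script can be finished sooner. Each alarm at least halves $|B|$, so there are at most $1+\log_2N\le C\lambda$ rounds.

**3. Regret of the randomized scheme.** In this section the operative parameter is a fixed $\theta\in\Theta$. Write $K=K(\theta)$ and $G=G_n(\sigma,\theta)$. Since losses are nonnegative, we may ignore the cut-off at time $n$ when bounding them.

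Let $\widehat P,\widehat E$ refer to the law of one script. Define

$$p_t(j)=p(x_t,j,u_t,\theta),\qquad\Delta_t=\Delta_\theta(x_t,u_t),\qquad\delta_{tj}=\big|\sqrt{p_t(j)}-\sqrt{q_t(j)}\big|,$$

$$\Omega_t=\{\delta_{sj}\le3r_{sj}\text{ for all }s<t,\ j\in S\}.$$

Let $\mathcal H_t$ be generated by $x_s,u_s$ for $s\le t$ and $\omega_{sj}$ for $s<t$. The events $\Omega_t\in\mathcal H_t$ decrease with $t$. Call the test $(t,j)$ *accurate* if $|\sqrt{\bar p}-\sqrt{p_t(j)}|\le r_{tj}$.

LEMMA 3.1. *Given the scripts and the past, a test is inaccurate with probability at most $2n^{-3}$. If an accurate test gives no alarm, then $\delta_{tj}\le3r_{tj}$. If it gives an alarm, then $\delta_{tj}>r_{tj}$ and $\theta$ is not removed from $B$.*

Proof. Every return ends a.s., so the outcomes are independent with law $p_t$. The relative entropy between Bernoulli laws with means $a,b$ is at least $(\sqrt a-\sqrt b)^2$. Chernoff's inequality therefore bounds the probability of inaccuracy by $2\exp(-M_{tj}r_{tj}^2)\le2n^{-3}$. The other assertions follow from the triangle inequality. In particular, after an accurate alarm, $\bar p$ and $p_t(j)$ lie strictly on the same side of $q_t(j)$. ∎

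The next lemma compares the part of a script that can pass the tests with a true run of $\sigma$ from state 1.

LEMMA 3.2. *For $t<n$ and any measurable function $F$ of $(x_0,u_0,\dots,x_t,u_t)$ with values in $[0,1]$,*

$$\widehat E[F;\Omega_t]\le(E^\sigma_\theta F)^{\lambda/(\lambda+1)}.\tag{3.1}$$

*Moreover, $p_t(x_{t+1})\ge\widehat p_t(x_{t+1})/2$ on $\Omega_{t+1}$.*

Proof. Put $\delta=(\sum_j\delta_{tj}^2)^{1/2}$ and $\eta=\|\sqrt{\widehat p_t}-\sqrt{p_t}\|_2$. The vector $\sqrt{p_t}$ has length one, and $\sqrt{\widehat p_t}$ is a unit vector nearest to $\sqrt{q_t}$. Hence $\eta\le2\delta$. For $\widehat p_t(j)>0$ let $z_j=1-\sqrt{p_t(j)/\widehat p_t(j)}$. Then

$$\sum_j\widehat p_t(j)z_j=\eta^2/2,\qquad\sum_j\widehat p_t(j)z_j^2\le\eta^2.\tag{3.2}$$

On $\Omega_{t+1}$, the two terms in the definition of $w_{tj}$ give, respectively,

$$\omega_{tj}\ge64\lambda^2\delta_{tj}^2\quad\text{for all }j,\tag{3.3}$$

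and $\delta\le\sqrt{\widehat p_t(x_{t+1})}/(8\lambda)$. The latter implies

$$|z_{x_{t+1}}|\le1/(4\lambda),\tag{3.4}$$

which proves the last assertion of the lemma.

For $|z|\le1/(4\lambda)$, the second derivative of $(1-z)^{-2\lambda}$ is at most $6\lambda^2(4/3)^4<20\lambda^2$. On this interval, therefore,

$$(1-z)^{-2\lambda}\le1+2\lambda z+10\lambda^2z^2,$$

and the right side is positive for every real $z$. Given $\mathcal H_t$, the event (3.3) is independent of $x_{t+1}$ and has probability at most $\exp(-64\lambda^2\delta^2)$. By (3.2) and (3.4),

$$\widehat E\Big[I_{\Omega_{t+1}}\Big(\frac{\widehat p_t(x_{t+1})}{p_t(x_{t+1})}\Big)^{\lambda}\,\Big|\,\mathcal H_t\Big]\le I_{\Omega_t}e^{-64\lambda^2\delta^2}(1+11\lambda^2\eta^2)\le I_{\Omega_t}.$$

Let $\ell_t=\prod_{s<t}p_s(x_{s+1})/\widehat p_s(x_{s+1})$, which is positive on $\Omega_t$. Induction gives $\widehat E[\ell_t^{-\lambda};\Omega_t]\le1$. Also $\widehat E[F\ell_t]\le E^\sigma_\theta F$, since the controls are generated by the same CS under both laws. Hölder's inequality gives

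$$\widehat E[F;\Omega_t]\le\big(\widehat E[F^{1+1/\lambda}\ell_t]\big)^{\lambda/(\lambda+1)}\big(\widehat E[\ell_t^{-\lambda};\Omega_t]\big)^{1/(\lambda+1)},$$

and (3.1) follows because $F\le1$. ∎

For $x\ge0$ we have $x^{\lambda/(\lambda+1)}\le ex+1/n$, as one sees by comparing $x$ with $e^{-\lambda-1}$. Taking $F=\Delta_t/(2K)$ and summing over $t$, we obtain

$$\widehat E\,\Gamma\le eG+2K,\qquad\text{where }\ \Gamma=\sum_{t<n}I_{\Omega_t}\Delta_t.\tag{3.5}$$

We turn to the returns. For $J,J'\subset S$, define the flow

$$f_t(J,J')=\sum_{s\le t}I\{x_s\in J\}\sum_{j\in J'}p_s(j).$$

Call line $t$ *balanced* if

$$f_t(J^c,J)\le(1+1/d)f_t(J,J^c)+L\quad\text{for all }J\subset S.$$

LEMMA 3.3. $\widehat P(\Omega_t\cap\{\text{line }t\text{ is not balanced}\})\le n^{-3}$.

Proof. First let the path have the law $P^\sigma_\theta$. Fix $J$, and put $c=1+1/d$ and $\zeta_s=I\{x_s\in J\}-I\{x_{s+1}\in J\}$. The conditional mean of $c^{\zeta_s}$, given the path up to $u_s$, is

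$$1+\frac{I\{x_s\in J\}p_s(J^c)}d-\frac{I\{x_s\notin J\}p_s(J)}{d+1}.$$

Since $1+x\le e^x$, it follows that

$$E^\sigma_\theta\Big[c^{\zeta_0+\dots+\zeta_t}\exp\frac{f_t(J^c,J)-cf_t(J,J^c)}{d+1}\Big]\le1.$$

The sum of the $\zeta_s$ telescopes, so the first factor is at least $1/2$. By Markov's inequality and a union bound over $J$, line $t$ is unbalanced with $P^\sigma_\theta$-probability at most $2^{d+1}e^{-L/(d+1)}\le n^{-6}$. Now apply (3.1), noting that $\lambda/(\lambda+1)\ge1/2$. ∎

LEMMA 3.4. *Given the script, a trial of a balanced line $t$ has expected loss at most*

$$c_t:=\Delta_t+\gamma_t\Big(\sum_{s\le t}\Delta_s+2dLK\Big),\qquad\text{where }\ \gamma_t=4d\sum_j\frac{p_t(j)}{f_t(x_t,j)+L}.$$

*For every script, $\sum_{t<n}\gamma_t\le4d^3\lambda$.*

Proof. Write $i=x_t$ and $f=f_t$, and suppose that the outcome is $j\ne i$. For $y\ne i$, let $g(y)$ be the expected number of random choices made at $y$ by the return rule, divided by $\nu_t(y)+L$. It is finite, since each choice is a switch with probability at least $L/(n+L)$. Put $g(i)=0$. Then:

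- the index $s$ is chosen $g(x_s)$ times on average;
- before a switch, the mean number of transitions from $y$ to $z$ is $g(y)f(y,z)$;
- a switch occurs at $y$ with probability $Lg(y)$.

Order the states as $y_1,\dots,y_d=i$ so that $g_l=g(y_l)$ is nonincreasing. Let $J=\{y_1,\dots,y_l\}$ with $l<d$. A stay in $J$ begins at the start of the return or with an entrance. It ends with an exit or a switch. Taking expectations of these counts gives

$$\sum_{y\in J}g(y)\big(f(y,J^c)+L\big)=I\{j\in J\}+\sum_{y\notin J}g(y)f(y,J).$$

Consequently,

$$g_l\big(f(J,J^c)+L\big)\le I\{j\in J\}+g_{l+1}f(J^c,J).$$

By balance, $f(J^c,J)\le(1+1/d)(f(J,J^c)+L)$. If $j\in J$, then also

$$f(i,j)+L\le f(J^c,J)+L\le2\big(f(J,J^c)+L\big).$$

Thus $g_l\le(1+1/d)g_{l+1}+2/(f(i,j)+L)$. Starting from $g_d=0$, we get

$$g_1\le\frac{2(e-1)d}{f(i,j)+L}\le\frac{4d}{f(i,j)+L}.$$

The expected loss after a switch is at most $2K$. The return therefore has expected loss at most $g_1(\sum_{s\le t}\Delta_s+2dLK)$. Averaging over $j$ proves the first claim.

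For the second, put $f_{-1}=0$ and note that

$$\frac{p_t(j)}{f_t(x_t,j)+L}\le\ln\frac{f_t(x_t,j)+L}{f_{t-1}(x_t,j)+L}.$$

For each of the $d^2$ pairs $(i,j)$, the sum over the lines with $x_t=i$ telescopes to at most $\ln(1+n/L)\le\lambda$. ∎

THEOREM 3.1. *For $\theta\in\Theta$ and any initial state, the expected loss of the scheme in its $n$ steps, averaged over the scripts, is at most $C\lambda^6(G+K\lambda)$.*

Proof. A *mishap* is the completion of an inaccurate test, or the arrival at a line that is unbalanced or has $\min_jw_{tj}<n^{-3}$. Stop the scheme at the first mishap. By Lemma 3.1, until then $\theta\in B$, line $t$ is reached only on $\Omega_t$, and its step (c) is reached only on $\Omega_{t+1}$.

Condition on the past at the start of a round with set $B$. Only scripts of proper supersets of $B$ have been used, so the script of $B$ still has its original law. We have

$$\widehat P(\min_jw_{tj}<n^{-3})\le(d^2+d)n^{-3}.$$

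Together with Lemmas 3.1 and 3.3, this bounds the probability of a mishap in the round by $Cn^{-2}$. Over all rounds the probability is at most $C/n$. The loss between a mishap and time $n$ therefore contributes at most $CK$.

Given the script, the expected number of trials of line $t$ begun before a mishap is at most $I_{\Omega_t}W_t$, where

$$W_t=\sum_jM_{tj}I\{w_{tj}\ge n^{-3}\}+\frac2{\widehat p_t(x_{t+1})}.$$

The last term accounts for step (c), by Lemma 3.2. Whether a trial is begun is decided before that trial, so Lemma 3.4 bounds the expected loss of the stopped round by

$$2K+\widehat E\sum_{t<n}I_{\Omega_t}W_tc_t.$$

Here $I_{\Omega_t}c_t$ is $\mathcal H_t$-measurable. Furthermore, $M_{tj}\le C\lambda^3/w_{tj}$ and

$$\frac{I\{w_{tj}\ge n^{-3}\}}{w_{tj}}\le\frac{d\,I\{\omega_{tj}\ge n^{-3}\}}{\omega_{tj}}+\frac1{\widehat p_t(x_{t+1})}.$$

Given $\mathcal H_t$, the terms on the right have means at most $3d\lambda$ and $d$. Hence $\widehat E[W_t\mid\mathcal H_t]\le C\lambda^4$.

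Since the events $\Omega_t$ decrease, $I_{\Omega_t}\sum_{s\le t}\Delta_s\le\Gamma$. It follows that

$$\sum_{t<n}I_{\Omega_t}c_t\le\Gamma+4d^3\lambda(\Gamma+2dLK).$$

By (3.5), a round contributes at most $C\lambda^5(G+K\lambda)$. There are at most $C\lambda$ rounds. ∎

**4. Memory and optimality.** Once the scripts are fixed, the scheme needs to remember only $B$ and a few counters. We show that only polynomially many sets $B$ need be provided for. The reason is that, for a given $\theta$, the script nearly determines where the alarm will occur.

Order the pairs $(t,j)$ lexicographically, and let $\theta\in B$. Call a pair in the script of $B$ *open* if $\delta_{tj}>r_{tj}$, while $\delta_{sl}\le3r_{sl}$ for all earlier pairs $(s,l)$. An open pair determines a *$\theta$-successor* of $B$. This is the set of $\theta'\in B$ for which $p(x_t,j,u_t,\theta')$ lies strictly on the same side of $q_t(j)$ as $p_t(j)$.

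Let $\mathcal B_\theta$ be the smallest family of sets that contains $\Theta$ and is closed under taking $\theta$-successors. By Lemma 3.1, under $\theta$ the scheme stays in $\mathcal B_\theta$ as long as its tests are accurate.

LEMMA 4.1. *For every $\theta\in\Theta$, $E|\mathcal B_\theta|\le2N^{4.2}$.*

Proof. Fix $B\ni\theta$ and put $y_{tj}=d\delta_{tj}^2/\kappa^2$. Call $(t,j)$ *decisive* if $\omega_{tj}<y_{tj}/9$. A decisive pair has $\delta_{tj}>3r_{tj}$, so no later pair is open.

Condition on $\mathcal H_t$ and on $\omega_{tl}$, $l<j$. This determines $y_{tj}$ and which earlier pairs are decisive. The pair $(t,j)$ is decisive with probability $\min(1,y_{tj}/9)$. On the other hand, $\delta_{tj}>r_{tj}$ requires $\omega_{tj}<y_{tj}$ or $\widehat p_t(x_{t+1})<y_{tj}/d$. This has probability at most

$$\min(1,2y_{tj})\le18\min(1,y_{tj}/9).$$

Therefore

$$\widehat P\big((t,j)\text{ is open}\big)\le18\,\widehat P\big((t,j)\text{ is the first decisive pair}\big).$$

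Summing over pairs shows that $B$ has on average at most 18 $\theta$-successors.

These successors have size at most $|B|/2$. They are determined by the script of $B$, which is independent of the scripts of its proper subsets. Induction on $|B|$ now gives

$$E|\mathcal B_\theta|\le\sum_{0\le l\le\log_2N}18^l\le2N^{4.2}.\qquad∎$$

LEMMA 4.2. *For each $n\ge4$ and each CS $\sigma$ there is a recursive scheme $\tau$ for $n$ steps, with at most $Cn^{23m}$ memory values, such that*

$$G_n(\tau,\theta,i)\le C(\ln n)^6\big(G_n(\sigma,\theta)+K(\theta)\ln n\big),\qquad\theta\in A_0,\ i\in S.\tag{4.1}$$

Proof. Let $\mathcal B=\bigcup_{\theta\in\Theta}\mathcal B_\theta$, a family determined by the scripts. Modify the scheme in two ways. It gives up at once if $|\mathcal B|>2nN^{5.2}$, and it gives up whenever an alarm leads outside $\mathcal B$.

The first event has probability at most $1/n$, by Lemma 4.1. Under $\theta\in\Theta$, the second requires an inaccurate test. There are at most $C\lambda n$ tests, so its probability is at most $C/n$. The modification thus adds at most $CK(\theta)$ to the expected loss. By Theorem 3.1, the bound (4.1) holds on $\Theta$ on average over the scripts.

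Each realization of the scripts gives a vector of expected losses indexed by $\Theta\times S$. The mean of a bounded random vector in $\mathbb R^{dN}$ lies in the convex hull of its range. By Carathéodory's theorem, it is a convex combination of the vectors of at most $dN+1$ realizations. Let $\tau$ choose one of these realizations at the outset, with the corresponding weights, and follow it. Then (4.1) holds on $\Theta$.

The memory of $\tau$ consists of

- the chosen realization, with at most $dN+1$ values;
- the set $B$, with at most $2nN^{5.2}$ values;
- the pair $(t,j)$, with $nd$ values;
- two counters for the current test, each with at most $C\lambda^3n^3\le Cn^4$ values;
- a bounded number of flags.

The total is at most $CN^{6.2}n^{10}\le Cn^{23m}$.

Finally, let $\theta\in A_0$, and let $\theta'\in\Theta$ represent its cell, so that $K(\theta')\le2K(\theta)$. By (H), under any CS the two chains can be coupled to agree for $n$ steps with probability at least $1-1/n$. Their expected total costs therefore differ by at most 1. By (2.2), the least expected $n$-step cost under each parameter is within $K$ of $n\beta$. Hence $n|\beta(\theta)-\beta(\theta')|\le1+3K(\theta)$. Using (2.2) again, we get

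$$|G_n(\sigma',\theta,i)-G_n(\sigma',\theta',i)|\le8K(\theta)$$

for every CS $\sigma'$. Applying this to $\sigma$ and $\tau$ extends (4.1) to $A_0$. ∎

Call $\varphi:\mathbb N\times A_0\to[0,\infty)$ *attainable* if it is nondecreasing in $n$ and, for each $n$, some CS $\sigma_n$ satisfies

$$R_n(\sigma_n,\theta)\le\varphi(n,\theta)\quad\text{for all }\theta\in A_0.$$

The strategy may depend on the horizon and may use the entire history. Our main result is the following.

THEOREM 4.1. *Assume* (H), *and let $\varphi$ be attainable. There is a recursive scheme $\sigma^*$, carrying at most $23m\log_2n+C$ bits at each time $n\ge1$, such that*

$$R_n(\sigma^*,\theta,i)\le C(\ln n)^7\big(\varphi(n,\theta)+K(\theta)\ln n\big)\tag{4.2}$$

*for all $n\ge2$, $\theta\in A_0$ and $i\in S$. Moreover, under each $\theta\in A_0$,*

$$\sum_{t<n}k(X_t,U_t)-n\beta(\theta)=O\big(\varphi(n,\theta)(\ln n)^9+\sqrt{n\ln n}\big)\quad\text{a.s.}\tag{4.3}$$

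Proof. Use $\psi$ for four steps. On each interval $[2^l,2^{l+1})$, $l\ge2$, clear the memory and run the scheme of Lemma 4.2 for the horizon $2^l$ and the CS $\sigma_{2^l}$. The memory bound follows at once.

By (4.1) and (2.2), the expected loss on this interval is at most

$$a_l=Cl^6\big(\varphi(2^l,\theta)+K(\theta)l\big).$$

Summing over the $l$ with $2^l<n$, and using the monotonicity of $\varphi$ and (2.2), gives (4.2).

By Markov's inequality and the Borel–Cantelli lemma, a.s. the loss on the $l$th interval is at most $l^2a_l$ for all large $l$. Azuma's inequality gives $Y_n=O(\sqrt{n\ln n})$ a.s. Now (4.3) follows from (2.1). ∎

COROLLARY 4.1. *Assume* (H). *Each of the following bounds is achieved, for all $n\ge2$ and $i\in S$, by a recursive scheme $\sigma^*$ with the memory of Theorem* 4.1.

(i) *For any given CS $\sigma$, simultaneously for all $\theta\in A_0$,*

$$R_n(\sigma^*,\theta,i)\le C(\ln n)^7\big(R_n(\sigma,\theta)^++K(\theta)\ln n\big).$$

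(ii) *If $\overline K=\sup_AK<\infty$ and $\rho_n=\inf_\sigma\sup_\theta R_n(\sigma,\theta)$ is the minimax regret,*

$$\sup_\theta R_n(\sigma^*,\theta,i)\le C(\ln n)^7\big(\rho_n^++\overline K\ln n\big).$$

Proof. For (i) take $\varphi(n,\theta)=G_n(\sigma,\theta)+K(\theta)$. For (ii) take $\varphi(n,\theta)=\inf_\sigma\sup_{\theta'}G_n(\sigma,\theta')+2\overline K$. Both are attainable, and (2.2) gives the stated forms. ∎

THEOREM 4.2. *Under* (H) *there is a recursive scheme with the memory of Theorem* 4.1 *such that, under every $\theta\in A_0$,*

$$\frac1n\sum_{t<n}k(X_t,U_t)\to\beta(\theta)\quad\text{a.s.}$$

*When $\overline K<\infty$, the scheme of Corollary* 4.1(ii) *has this property.*

Proof. By Theorem A.2, the function $\varphi(n,\theta)=CK(\theta)n^{1-1/(2m+7)}$ is attainable, and (4.3) applies. The same theorem shows that the function used in Corollary 4.1(ii) is $O(n^{1-1/(2m+7)})$. ∎

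The order $m\ln n$ of the memory is needed even in very regular models.

THEOREM 4.3. *For each $m$ there is a two-state model, affine in $\theta$ and with all transition probabilities at least $1/4$, in which $C\sqrt n$ is attainable and the following holds. If a recursive scheme $\tau$ has at most $M$ memory values at each time before $n$, then*

$$\sup_\theta R_n(\tau,\theta)\ge\frac n{32}(4M)^{-2/m}-4.$$

*Thus regret $n^{1/2+o(1)}$, uniformly in $\theta$, requires $(m/4-o(1))\log_2n$ bits.*

Proof. Let $A=D$ be the closed unit ball of $\mathbb R^m$, and put

$$p(i,1,u,\theta)=\tfrac12+\tfrac14\langle u,\theta\rangle,\qquad k(i,u)=\tfrac12I\{i=2\}+\tfrac1{16}\|u\|^2.$$

Then $K\le4$, and we may take $V_\theta=(0,1/2)$. This gives $\beta(\theta)=1/4-\|\theta\|^2/16$ and $\Delta_\theta(i,u)=\|u-\theta\|^2/16$.

Apply each coordinate vector $\lceil\sqrt n\rceil$ times, estimate $\theta$ from the observed frequencies, and project the estimate onto $A$. The mean square error is at most $4m/\sqrt n$. Using this estimate as the control thereafter gives regret at most $C\sqrt n$.

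Under $\tau$, the conditional mean of $U_t$ given $(X_t,Z_t)$ takes at most $2M$ values, and these do not depend on $\theta$. Balls of radius $(4M)^{-1/m}$ around them cover at most half the volume of $A$. For every other $\theta$, Jensen's inequality bounds the expected loss at time $t$ below by $(4M)^{-2/m}/16$. Average over $\theta\in A$, sum over $t<n$, and use (2.2). ∎

We close with two remarks. First, for fixed $m$ the tables used up to time $n$ have polynomially many entries, but we make no claim about the effort of computing them. If only a.s. optimality is required, one can run the elementary strategies of Theorem A.2 directly on the intervals $[2^l,2^{l+1})$, and the proof of (4.3) applies unchanged. They need no scripts and make at most one value iteration step per transition. They keep one vector in $\mathbb R^d$, two grid points, two scores and some counters.

Second, we do not know the smallest power of $\ln n$ for which (4.2) holds. A related question for multi-armed bandits is raised in [10].

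**Appendix.** Two facts used above are proved here for completeness. The first is the familiar vanishing discount argument; see [3] for background.

THEOREM A.1. *For $\theta\in A_0$ there exist $\beta\in[0,1]$ and $V:S\to[0,K(\theta)]$ such that*

$$\beta+V(i)=\min_u\Big(k(i,u)+\sum_jp(i,j,u,\theta)V(j)\Big),\qquad i\in S.$$

Proof. Let $V^\alpha\ge0$ be the value function for the discount factor $\alpha<1$. Using $\psi$ until $j$ is reached, and acting optimally afterwards, shows that $V^\alpha(i)\le K(\theta)+V^\alpha(j)$. Hence $V^\alpha-\min V^\alpha$ takes values in $[0,K(\theta)]$, while $(1-\alpha)\min V^\alpha\in[0,1]$. Let $\alpha\to1$ along a sequence on which both converge, and pass to the limit in the discounted dynamic programming equation. ∎

The second fact is a crude rate obtained by forced experimentation, an old device (cf. [5]).

THEOREM A.2. *Under* (H), *the function $CK(\theta)n^{1-1/(2m+7)}$ is attainable.*

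Proof. Put $b=\lceil n^{1/(2m+7)}\rceil$ and $\alpha=1-1/b$. Choose a $1/(\Lambda b^2)$-net of $A$ with at most $Cb^{2m}$ points. For $\vartheta$ in the net, a *$\vartheta$-block* first uses $\psi$ to reach state 1. It then runs for $b^3$ steps, starting with $h_0=0$. At step $t$ it computes

$$h_{t+1}(i)=\min_u\Big(k(i,u)+\alpha\sum_jp(i,j,u,\vartheta)h_t(j)\Big),\qquad i\in S,\tag{A.1}$$

and applies a fixed minimizer for the current state. The *score* of the block is the cost of these $b^3$ steps. The strategy runs $b^3$ blocks for each $\vartheta$. From then on it repeats the block of a point $\widehat\vartheta$ with the least average score.

Fix $\theta\in A_0$, with its $K,\beta,V$, and let $\mu(\vartheta)$ be the mean score under $\theta$. Take $\vartheta$ within $1/(\Lambda b^2)$ of $\theta$. The iterates $h_t$ increase to a limit $h\le b$, and $h-h_t\le b\alpha^t$. By (H) and Theorem A.1, the operator in (A.1) does not increase the nonnegative function $V+b(\beta+K/b^2)$. This function therefore dominates $h$, so that $\max h/b\le\beta+2K/b$.

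At step $t$ of the block it follows that

$$k(X_t,U_t)\le h(X_t)-\sum_jp(X_t,j,U_t,\theta)h(j)+\beta+\frac{2K+1}b+b\alpha^t.$$

Summing and taking expectations gives $\mu(\vartheta)\le b^3\beta+5Kb^2$.

For each net point the scores are independent and lie in $[0,b^3]$. By Hoeffding's inequality, the largest deviation of an average score from its mean has expectation at most $Cb^{3/2}\sqrt{\ln(2b)}\le Cb^2$. Hence $E\mu(\widehat\vartheta)\le b^3\beta+CKb^2$.

The expected loss of any $\vartheta$-block is at most $3K+\mu(\vartheta)-b^3\beta$. The comparison phase therefore loses at most $CKb^{2m+6}$. A further $\lceil n/b^3\rceil$ blocks cover the horizon, and each loses at most $CKb^2$ on average. The total is at most

$$CK(b^{2m+6}+n/b)\le CKn^{1-1/(2m+7)},$$

and (2.2) completes the proof. ∎
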